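# Which blocks admit a flat-top bias correction of Bartlett's spectral estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a time series, a linear combination of two Bartlett estimators has a lag-window that is exactly flat near the origin, and is therefore $\sqrt N$-consistent under $m$-dependence. For a random field on $\mathbb R^d$, Bartlett's estimator also depends on the shape of the block. We ask which convex shapes give a flat top when finitely many sizes are combined.

In the plane the answer is complete and requires no regularity assumption: the block must be a polygon, and three sizes are then necessary and sufficient. In every dimension $d\ge2$, a convex block with smooth algebraic boundary qualifies if and only if $d$ is odd and the block is an ellipsoid. For blocks that are analytic, or smooth, strictly convex and centrally symmetric, $d$ must again be odd. At least $(d+3)/2$ sizes are then needed, and only ellipsoids attain this number.

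**Keywords.** Bartlett's estimator, bias reduction, convex bodies, covariogram, flat-top lag-windows, random fields.

## 1. Introduction

Let $\{X(t),\,t\in\mathbb R^d\}$ be a real stationary random field with mean zero, observed on a cube of volume $N$. Its autocovariance $R$ is assumed continuous and integrable, and its spectral density is $f(w)=(2\pi)^{-d}\int R(x)e^{-iw\cdot x}dx$. A *block* is a compact convex set $K\subset\mathbb R^d$ with nonempty interior. Bartlett's estimator $\tilde f_M(w)$ is the average of the periodograms

$$\frac1{(2\pi)^d|MK|}\Big|\int_{y+MK}X(t)e^{-iw\cdot t}dt\Big|^2$$

over all $y$ for which $y+MK$ lies in the cube; here $|\cdot|$ also denotes volume. Its mean is

$$E\tilde f_M(w)=\frac1{(2\pi)^d}\int\frac{g(x/M)}{|K|}R(x)e^{-iw\cdot x}dx,\qquad g(x)=|K\cap(K+x)|.\tag{1}$$

The function $g$ is the *covariogram* of $K$. It has a conical peak at the origin, which causes a bias of order $1/M$.

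For time series, Politis and Romano (1994) cancelled this term by combining two block sizes, as in $2\tilde f_{2M}-\tilde f_M$. The resulting lag-window is a trapezoid, so the terms of all higher orders disappear as well. They point out that this effect is peculiar to Bartlett's window. For $d\ge2$ each block has its own Bartlett window, and the question studied here is which of them retain the effect.

Flat-top windows for random fields can be written down directly (cf. Politis and Romano (1996)), without reference to blocks. The shape matters when the estimator is built from blocks, as in spatial subsampling, where its influence on the leading bias and variance is known (cf. Nordman and Lahiri (2004)). To our knowledge, exact cancellation has not been studied as a condition on the shape. It turns out to be a rigid one. Balls can be corrected in $\mathbb R^3$ but not in $\mathbb R^2$ or $\mathbb R^4$, and a square can no longer be corrected once a corner is rounded, however slightly.

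Section 2 defines the problem and states the results. Section 3 gives some explicit rules, and Section 4 compares the results with their closest relatives and lists what is left open. The proofs are in the Appendix.

## 2. Bias correction with blocks of one shape

**2.1. Correctable blocks.** Take ratios $1=\gamma_1>\dots>\gamma_n>0$ and nonzero weights $c_1,\dots,c_n$ with sum one. The estimator

$$\hat f(w)=\sum_{i=1}^nc_i\tilde f_{M/\gamma_i}(w)$$

has lag-window $\lambda(x)=\sum_ic_ig(\gamma_ix)/|K|$. Call $K$ *correctable with $n$ sizes* if the ratios and weights can be chosen so that, for some $\epsilon>0$,

$$\sum_{i=1}^nc_i\,g(\gamma_ix)=|K|\qquad\text{for }|x|\le\epsilon.\tag{2}$$

Call $K$ *correctable* if this is possible for some $n$. The following lemma gives the statistical meaning of (2).

**Lemma 1** *Fix $w$, $M$ and $m>0$, and let $N\to\infty$. The following are equivalent:*

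*(a) equation (2) holds with $\epsilon=m/M$;*

*(b) $MSE(\hat f(w))=O(1/N)$ for every Gaussian field with $R(x)=0$ for $|x|>m$;*

*(c) $MSE(\hat f(w))\to0$ for every such field.*

*Moreover, if (2) holds and $\int|x|^r|R(x)|dx<\infty$, then $\sup_w|Bias(\hat f(w))|=o(M^{-r})$ as $M\to\infty$.*

**2.2. Blocks that can be corrected.** The positive results are elementary. As in dimension one, the ratios may be chosen freely.

**Theorem 1** *For any choice of distinct ratios:*

*(a) every polytope is correctable with $d+1$ sizes;*

*(b) for odd $d$, every ellipsoid is correctable with $(d+3)/2$ sizes;*

*(c) for $d\ge4$, the block $\{(x,y)\in\mathbb R^3\times\mathbb R^{d-3}:(|x|,y)\in Q\}$ is correctable with $d+1$ sizes whenever $Q$ is a full-dimensional polytope in $\mathbb R\times\mathbb R^{d-3}$, symmetric in its first coordinate.*

**2.3. The case of the plane.** For $d=2$, part (a) has a full converse.

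**Theorem 2** *A block in $\mathbb R^2$ is correctable if and only if it is a polygon. The least number of sizes is then three.*

Neither smoothness nor symmetry is assumed, and (2) is assumed for just one choice of ratios. Along a single ray, (2) has many irregular, self-similar solutions. So one cannot start by expanding $g$ in powers, and a block with a self-similar boundary is a natural candidate for a counterexample. The proof shows instead that (2) forces any block other than a polygon to have an analytic boundary. Then $g$ is a polynomial along each ray up to the edge of its support, which conflicts with the singularity it has there.

**2.4. Smooth blocks and the parity of the dimension.** "Smooth" will mean that $\partial K$ is a $C^\infty$ hypersurface, and "analytic" that it is a real-analytic one.

**Theorem 3** *Let $d\ge2$. Suppose that $K$ is analytic, or that it is smooth, strictly convex and centrally symmetric. If $K$ is correctable with $n$ sizes, then $d$ is odd and $n\ge(d+3)/2$. If $n=(d+3)/2$, then $K$ is an ellipsoid.*

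**2.5. The case of algebraic blocks.** Call $K$ *algebraic* if a nonzero polynomial vanishes on $\partial K$. For smooth blocks of this kind, allowing more sizes produces no new examples.

**Theorem 4** *Let $d\ge2$. A smooth algebraic block is correctable if and only if $d$ is odd and the block is an ellipsoid.*

No symmetry or curvature condition is assumed, and the complex zero set of the polynomial may have arbitrary singularities.

## 3. Some explicit rules

Put

$$P(z)=\sum_{i=1}^nc_i\gamma_i^z.\tag{3}$$

The correction multiplies a term of $g$ that is homogeneous of degree $k$ by $P(k)$. With block sizes in the ratio $1:2:4$ this gives the following flat-top estimators.

| Block | Degrees to cancel | Estimator |
|---|---|---|
| Interval | $1$ | $2\tilde f_{2M}-\tilde f_M$ |
| Any polygon | $1,2$ | $(8\tilde f_{4M}-6\tilde f_{2M}+\tilde f_M)/3$ |
| Ellipsoid in $\mathbb R^3$ | $1,3$ | $(16\tilde f_{4M}-10\tilde f_{2M}+\tilde f_M)/7$ |

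For the unit disc the radial derivative of $g$ is $-\sqrt{4-t^2}$, so every odd degree occurs. Since $P$ has at most $n-1$ real zeros, the largest characteristic exponent obtainable from $n$ discs is $2n-1$.

A two-term rule does exist in the plane if two *shapes* are allowed. Let $K_\delta$ be the equiangular hexagon whose sides alternate between $1+\delta$ and $1-\delta$, where $0<\delta<1$, and let $K_0$ be the regular hexagon with unit sides parallel to these. The two have the same angles and the same width in every direction, while $|K_\delta|=(1-\delta^2/3)|K_0|$. By (6) below, their covariograms differ by a constant near the origin. Their Bartlett estimators, with weight $3/\delta^2$ on $K_0$ and $1-3/\delta^2$ on $K_\delta$, therefore combine to a flat top.

## 4. Practical comments and conclusions

**4.1. Some practical comments.** The results also apply to lattice data with lag weights $\lambda(s/M)$. By continuity, these weights equal one for all $M$ and all integer vectors $|s|\le\epsilon M$ exactly when (2) holds.

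The negative results concern exact flatness. We do not claim that every block they exclude also fails the weaker requirement that $\lambda-1$ vanish to infinite order at the origin.

**4.2. Conclusions.** The closest earlier results are geometric. Meyer, Reisner and Schmuckenschläger (1993) showed that a symmetric convex body whose covariogram depends only on the body's own norm is an ellipsoid. Newton's lemma that smooth ovals are not algebraically integrable was extended to all even dimensions by Vassiliev (2015). Smooth convex bodies whose parallel section functions are polynomials are odd-dimensional ellipsoids (cf. Koldobsky, Merkurjev and Yaskin (2017), Agranovsky (2018)).

The conclusion of Theorem 4 parallels the last of these. However, all three hypotheses are global, and the last two concern transforms that are linear in the indicator of $K$. Condition (2) is quadratic in the indicator, involves only arbitrarily short lags, and adds together the contributions of opposite sides of $K$.

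We have not obtained a full classification for $d\ge3$. Theorem 1(c) shows that for $d\ge4$ it must include bodies such as the double cone over a three-dimensional ball. It also remains open whether a smooth, non-algebraic block can be correctable when $d\ge3$.

## Appendix: Technical proofs

For a unit vector $u$ and $y\in u^\perp$, let $L_u(y)$ be the length of $K\cap(y+\mathbb Ru)$. This function is concave on the projection of $K$, and its maximum $\rho(u)$ is the radial function of $K-K$. Put $G_u(t)=g(tu)-|K|$. Since $g(tu)=\int(L_u-t)_+dy$ for $t\ge0$,

$$-G_u'(t)=A_u(t):=\mathrm{vol}_{d-1}\{L_u>t\},\qquad0\le t<\rho(u).\tag{4}$$

We may assume $\epsilon<\min\rho$. Condition (2) says that every $G_u$ solves

$$\sum_ic_iG(\gamma_it)=0,\qquad0\le t\le\epsilon.\tag{5}$$

In particular $n\ge2$. By Descartes' rule, $P$ has at most $n-1$ real zeros.

PROOF OF LEMMA 1. For the fields in question, each Bartlett estimator averages a stationary, finitely dependent field of periodograms. Hence the variance is $O(1/N)$. The bias is

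$$(2\pi)^{-d}\int(\lambda(x/M)-1)R(x)\cos(w\cdot x)\,dx,$$

which does not depend on $N$. This gives (a)$\Rightarrow$(b)$\Rightarrow$(c), and also the last assertion.

Under (c), the bias vanishes for the covariances $2\psi(x)\pm[\psi(x-x_0)+\psi(x+x_0)]$, where $|x_0|<m$ and $\psi$ is a nonnegative covariance with small support and integral one. Subtract, and shrink the support, to get $(\lambda(x_0/M)-1)\cos(w\cdot x_0)=0$. Continuity gives (a). ∎

PROOF OF THEOREM 1. Suppose that on a common interval $[0,\epsilon]$ all the $G_u$ are combinations of $n-1$ fixed positive powers $t^k$. By the bound on the zeros of $P$, the equations $P(0)=1$, $P(k)=0$ have a unique solution, and none of its weights is zero. These weights give (2).

(a) The polytope $K\cap(K+x)$ is defined by inequalities whose right sides are affine in $x$. On each cell of a finite hyperplane arrangement, its combinatorial type is constant and its vertices are affine in $x$. By triangulation, its volume there is a polynomial of degree at most $d$. Near the origin the cells are cones, so only the powers $1,\dots,d$ occur in $G_u$.

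(b) Here $A_u(t)=A_u(0)(1-t^2/\rho(u)^2)^{(d-1)/2}$, so the powers are $1,3,\dots,d$.

(c) Write $g=g(r,y)$ with $r=|x|$. Integrating out two coordinates of $\mathbb R^3$ preserves convolutions, and takes a radial function $\phi$ to a function with derivative $-2\pi r\phi(r)$. Hence

$$\partial_r[r\,g(r,y)]=J(r,y):=2\pi\int_{Q\cap(Q+(r,y))}r'(r'-r)\,dr'dy'.$$

As in (a), $J$ is a polynomial of degree at most $d$ along rays near the origin. So is $g(r,y)=\int_0^1J(\theta r,y)\,d\theta$. ∎

The remaining proofs use the following facts about (5).

**Proposition 1** *Let $G$ be a continuous solution of (5).*

*(a) If $G$ is $C^\infty$ on some interval $[0,\delta]$, then on all of $[0,\epsilon]$ it is a polynomial whose exponents are zeros of $P$.*

*(b) There are $m_1,m_2\in C_c^\infty(0,\epsilon)$, independent of $G$, with the following properties. If $G(t)=a_1t+o(t)$, then $a_1=\int m_1G$. If $G(t)=a_1t+a_2t^2+o(t^2)$, then $a_2=\int m_2G$.*

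PROOF OF PROPOSITION 1. (a) The Taylor coefficients satisfy $a_kP(k)=0$, so the Taylor series is a polynomial solution of (5). Subtract it, and let $S(t)$ be the maximum modulus of the remainder on $[0,t]$. Solving (5) for its first term gives $S(t)\le CS(\gamma_2t)$. Thus $S(\epsilon)\le C^jS(\gamma_2^j\epsilon)$, which tends to zero because the remainder vanishes to infinite order.

(b) Put $y(\tau)=e^{-\tau}G(e^\tau)$. Take a nonzero test function $\chi$ supported in $(-\infty,\log\epsilon)$, and let $\psi(\tau)=\sum c_i\gamma_i\chi(\tau-\log\gamma_i)$. Then $\psi\ne0$, as is seen at the right end of its support, and

$$\int\psi(\tau)y(\tau+\sigma)\,d\tau=0\qquad(\sigma\le0).$$

If the first nonzero moment of $\psi$ has order $j$, then $\psi=\mu^{(j)}$ for a test function $\mu$ with $\int\mu\ne0$. So $\int\mu(\tau)y(\tau+\sigma)d\tau$ is a polynomial in $\sigma\le0$. It has the finite limit $a_1\int\mu$ at $-\infty$, and is therefore constant. Taking $\sigma=0$ gives $m_1$.

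Since $a_1P(1)=0$, the function $G-a_1t$ also solves (5). Repeat the argument for it with $e^{-2\tau}$ and $\gamma_i^2$, and substitute the formula for $a_1$. ∎

The next proposition uses the averaging device from the regularity theory of functional equations (cf. Járai (2005)).

**Proposition 2** *Let $k\ge1$. Let $\varphi_0,\dots,\varphi_J$ be $C^k$ functions near $x_0\in\mathbb R^2$, with $d\varphi_0\wedge d\varphi_j\ne0$ at $x_0$ for every $j\ge1$. Let $f_1,\dots,f_J$ be monotone and $C^{k-1}$, and let $F$ be smooth. If*

$$f_0\circ\varphi_0=F(f_1\circ\varphi_1,\dots,f_J\circ\varphi_J)$$

*near $x_0$, then $f_0$ is $C^k$ near $\varphi_0(x_0)$.*

PROOF OF PROPOSITION 2. Use $C^k$ coordinates $(s,t)$ with $s=\varphi_0$. Integrate the equation against a test function $\chi(t)$ of integral one, and differentiate in $s$. This gives

$$f_0'(s)=\sum_j\int\Psi_j(s,r)\,df_j(r),$$

where $\Psi_j$ is $\chi\,(\partial_jF)\,\partial_s\varphi_j/|\partial_t\varphi_j|$ written in the coordinates $(s,r=\varphi_j)$. For $k=1$ the formula is justified by mollifying the $f_j$: the functions converge uniformly, and their derivatives converge weakly with bounded mass. Each $\Psi_j$ is $C^{k-1}$, and hence so is $f_0'$. ∎

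PROOF OF THEOREM 2. We begin with some formulas. A chord is *proper* if it meets the interior of $K$. Let $W(u)$ be the distance between the two supporting lines parallel to $u$. Let $h_\pm(t)$ be their distances to the nearest parallel chords of length at least $t$. The functions $h_\pm$ are convex, being inverses of the two monotone parts of $L_u$, and (4) reads

$$G_u'(t)=-W(u)+h_+(t)+h_-(t).\tag{6}$$

Let $0<|x|<\epsilon$, and suppose that $\partial K$ contains no translate of the segment $[0,x]$. Then exactly two chords equal $x$, and they depend continuously on $x$. With $x$ pointing roughly to the right, write $x=p-q$ for the lower chord and $x=q'-p'$ for the upper one. The gradient of $g$ is the integral of the outer normal over the arc $\{z\in\partial K:z+x\in K\}$. Therefore $g$ is $C^1$ near $x$, and

$$\nabla g=(q_2-p_2',\;p_1'-q_1).\tag{7}$$

Suppose also that $\partial K$ is $C^1$ near $p,q,p',q'$, with finite slopes $a,b,a',b'$ at these points. Write $\omega_a=dx_2-a\,dx_1$. By the implicit function theorem the endpoints are as smooth in $x$ as the boundary is, and

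$$dp_1=\frac{\omega_b}{a-b},\quad dq_1=\frac{\omega_a}{a-b},\quad dp_1'=-\frac{\omega_{b'}}{a'-b'},\quad dq_1'=-\frac{\omega_{a'}}{a'-b'}.\tag{8}$$

Differentiating (7) gives the quadratic form

$$D^2g=-\frac{\omega_a\omega_b}{a-b}-\frac{\omega_{a'}\omega_{b'}}{a'-b'}.\tag{9}$$

These descriptions by an inscribed parallelogram are known (cf. Averkov and Bianchi (2009)).

Assume now that (2) holds and that $K$ is not a polygon.

*Step 1: $\partial K$ has finitely many maximal segments and corners, and each corner joins two segments.* By (6),

$$G_u(t)=-W(u)t+\tfrac12V(u)t^2+o(t^2),\qquad V=h_+'(0+)+h_-'(0+).$$

By Proposition 1(b), $W$ and $V$ are integrals of $G_u$ against test functions supported in some interval $(\delta,\epsilon)$. They are therefore $C^1$ outside the finite set $\Theta$ of directions of boundary segments of length at least $\delta$. Any boundary segment makes $W$ nondifferentiable at its direction. So all segments have directions in $\Theta$.

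If a supporting line touches at a corner, and makes positive angles $\alpha,\beta$ with the one-sided tangents, its contribution to $V$ is $1/(\cot\alpha+\cot\beta)$. Otherwise its contribution is zero. Let $\theta_0$ be the angle of a one-sided tangent at a corner. One term of $V$ is then nonnegative, vanishes at $\theta_0$, and is asymptotic to $|\theta-\theta_0|$ on one side. The other is either smooth near $\theta_0$, or nonnegative and zero at $\theta_0$. Hence

$$\liminf_{\eta\downarrow0}\frac{V(\theta_0+\eta)+V(\theta_0-\eta)-2V(\theta_0)}{\eta}\ge1.$$

Thus $\theta_0\in\Theta$, and there are finitely many corners.

Suppose some corner has no adjacent segment on one side. It is then an endpoint of a proper chord $tu$ with $t<\epsilon$. The function $L_u$ has a kink at this chord, so the convex function $G_u'$ has a kink at $t$. By (5), it has another at some $\gamma_it<t$, and by repetition it has infinitely many. This is impossible with finitely many corners.

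Remove from $\partial K$ the endpoints of the faces, possibly single points, cut out by supporting lines with directions in $\Theta$. What remains consists of open segments and of strictly convex $C^1$ arcs, which we call *curved*. For $u\notin\Theta$, each of the two support points is a corner or lies on a curved arc.

*Step 2: an alternative.* Let $q$ lie on a curved arc, and rotate so that it is the lowest point of $K$. Suppose that the highest point $q^*$ also lies on a curved arc. For short, nearly horizontal chords, $a$ and $a'$ exceed the slope of $x$, while $b$ and $b'$ are below it. We claim that one of the following holds.

(S) The boundary near $q^*$ is the reflection of the boundary near $q$ in the point $(q+q^*)/2$.

(T) Possibly after reversing the $x_1$-axis, there are arbitrarily short chords $x=p-q$ for which $a,b,a',b'$ are all distinct.

Keep $q$ fixed and move $p$ along a short arc to its right. Then $b=0$, and $\omega_a$ vanishes along the path of $x$. Suppose that $(a-a')b'=0$ throughout. Where $b'\ne0$, (8) shows that $q'$ is stationary, so $b'$ is locally constant there. Since $b'$ is continuous and tends to zero as $p\to q$, it vanishes identically. Hence $q'=q^*$ and $p'=q+q^*-p$. If this happens on both sides of $q$ we have (S), and otherwise (T).

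*Step 3: curved arcs are smooth.* Suppose that all curved arcs are $C^k$, where $k\ge1$. Let $q$ lie on one of them, placed as the lowest point. Choose $\eta$ so small that, for $|x|\le\eta$ and $|\arg x|\le\eta$, the two chords end on the arcs or segments adjacent to $q$ and $q^*$. By (9),

$$-\partial_2^2g=\frac1{a-b}+\frac1{a'-b'},\tag{10}$$

where the last term is replaced by a constant if $q^*$ is a corner.

Take $x_0=p-q$ with $p$ very close to $q$. In case (T), choose it with four distinct slopes. Differentiate (2) twice and solve for the term with the smallest argument. Apply this identity repeatedly to every term whose argument is shorter than $\gamma_n\eta$. After finitely many steps we obtain, for $x$ near $x_0$,

$$\partial_2^2g(x)=\sum_je_j\,(\partial_2^2g)(\sigma_jx),\qquad\gamma_n\eta\le|\sigma_jx_0|<\eta,\tag{11}$$

with constants $e_j,\sigma_j$. Insert (10) and solve for $b(x)$. This expresses $b(x)$ as a smooth function of the other slopes that occur. The slopes $a'(x)$ and $b'(x)$ occur only in case (T), because in case (S) the two terms of (10) are equal.

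Each slope is a monotone $C^{k-1}$ function of the abscissa of its endpoint. By (8), the level curve of $q_1(x)$ has slope $a(x)$. The level curves of the other abscissas have slope $b(x)$, or in case (T) $a'(x)$ or $b'(x)$, or one of the slopes at the points $\sigma_jx$. The last of these stay away from zero as $p\to q$, by (11) and strict convexity, whereas $a(x_0)\to0$. So all of them differ from $a(x_0)$.

Proposition 2, with $\varphi_0=q_1$, now shows that the boundary is $C^{k+1}$ near $q$. Induction on $k$ completes the step.

*Step 4: each $G_u$ is a polynomial.* By Sard's theorem, for almost every $u$ each support point is a corner or has positive curvature $\kappa$. At a corner $h_\pm$ is linear near zero. In the other case it is smooth, with $h_\pm(t)=\kappa t^2/8+O(t^3)$.

By Proposition 1(a), $G_u$ is a polynomial on $[0,\epsilon]$, of degree at most some fixed $D$. By continuity this holds for every $u$, with bounded coefficients. The coefficient of $t^3$ shows that the curvature of the curved arcs is bounded.

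*Step 5: there are no segments.* Otherwise some segment is followed by a curved arc, and by Step 1 the junction is not a corner. Place the segment on the negative $x_1$-axis, ending at the origin, with $K$ above it. The arc is a graph $x_2=\phi(x_1)$, and $\phi(x_1)\le Cx_1^2$ by Step 4.

Let $x=(t,y)$, where $t\in[t_0,2^Dt_0]$ for a small fixed $t_0$, and $y\downarrow0$. The lower chord has $q_1=\phi^{-1}(y)-t$. There are two cases for the upper chord.

- If the top face is a point, then $p'$ is $C^1$ up to $y=0$, so $p_1'(t,y)=p_1'(t,0)+O(y)$.
- If the top face is a segment, then $p'$ is the left boundary point at depth $y$. Thus $p_1'=\text{const}-\psi(y)$, where $\psi$ is continuous and concave with $\psi(0)=0$. In particular $\psi(y)\ge-Cy$.

In both cases (7) gives, uniformly in $t$,

$$\partial_2g(t,0+)-\partial_2g(t,y)=\Psi(y)+O(y),\qquad\Psi(0+)=0,\quad\Psi(y)\ge c\sqrt y,\tag{12}$$

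with $c>0$.

For $y=\theta t$, the left side is a polynomial in $t$ of degree less than $D$, by Step 4. Writing $T\Psi(y)=\Psi(2y)$, we obtain

$$\prod_{k=0}^{D-1}(T-2^k)\,\Psi(y)=O(y).$$

So the sequence $\Psi(2^{-j})$ satisfies a linear recurrence with simple characteristic roots $1,\frac12,\dots,2^{1-D}$ and forcing term $O(2^{-j})$. It follows that $\Psi(2^{-j})=\text{const}+O(j2^{-j})$. The constant is zero, and this contradicts (12).

By Step 1 there are no corners either. Hence $K$ is smooth and strictly convex, and $g$ is smooth for $0<|x|<\epsilon$. By interpolation, the coefficients of $G_u$ are smooth in $u$. Every derivative of $g$, evaluated at $tu$, is therefore analytic in $t\in(0,\epsilon)$.

*Step 6: the boundary is analytic.* Fix a boundary point and apply Step 2. Let $x_0$ be a short chord starting at that point, and consider the ray $x=tu$ through $x_0$. By (8), $t\mapsto q(tu)$ is a regular parametrization of the boundary near the point. It suffices to show that it is analytic.

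In case (S), put the centre of symmetry at the origin. Then $p'=-q-x$, and (7) shows that $q(tu)$ is a polynomial.

In case (T), choose $x_0$ with four distinct slopes. By (8), $da=(\partial_2a)\,\omega_b$ and $db=(\partial_2b)\,\omega_a$, and likewise with primes. Differentiating (9) gives the cubic form

$$D^3g=\frac{(\partial_2a)\,\omega_b^3-(\partial_2b)\,\omega_a^3}{(a-b)^2}+\frac{(\partial_2a')\,\omega_{b'}^3-(\partial_2b')\,\omega_{a'}^3}{(a'-b')^2}.$$

The four cubes are a basis of the binary cubics, by Vandermonde's determinant. Hence all first derivatives of the four slopes are rational functions of the slopes and of $D^3g$, with nonzero denominators near $x_0$. Along the ray, $(a,b,a',b')$ therefore solves an analytic system of ordinary differential equations, and is analytic in $t$. By (8) and $dq_2=b\,dq_1$, so is $q(tu)$.

*Step 7: the contradiction.* The functions $h_\pm$ are now analytic on $(0,\rho(u))$, so $G_u$ is a polynomial on this whole interval. But the derivative of $L_u$ vanishes at its maximum. Hence $G_u''=h_+'+h_-'\to\infty$ as $t\uparrow\rho(u)$, which is impossible.

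Thus $K$ is a polygon. For a polygon neither $W$ nor $V$ vanishes identically, so $P(1)=P(2)=0$ and $n\ge3$. Theorem 1(a) gives the converse. ∎

PROOF OF THEOREM 3. An analytic block is strictly convex. Under either hypothesis, then, $\partial K$ and $\partial K+x$ meet transversally for $0<|x|<\epsilon$, and $g$ is smooth there.

*Step 1: the curvature is positive.* By Proposition 1(b), the function

$$A_u(0)=\tfrac12\int|u\cdot\xi|\,dS_K(\xi)$$

is smooth in $u$; here $S_K$ is the surface area measure. The cosine transform is injective on even measures and bijective on smooth even functions (cf. Schneider (2014)). So the even part of $S_K$ has a smooth density, and $S_K\le C\,d\xi$. Equivalently, the Gauss curvature is at least $1/C$.

*Step 2: the form of $g$.* Near a point where $u$ is tangent to $\partial K$, the preparation theorem writes the equation of the boundary, at $y+\tau u$, as a monic quadratic in $\tau$. Its discriminant is $L_u(y)^2$, and has nonzero gradient. So $A_u(t)$ is a smooth function of $t^2$ near zero. Proposition 1(a) now gives

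$$g(x)=|K|+\sum_{k\in\mathcal K}H_k(x),\qquad|x|\le\epsilon.\tag{13}$$

Here $\mathcal K$ is the set of odd positive integers that are zeros of $P$. Each $H_k$ is even, positively homogeneous of degree $k$, and smooth away from the origin.

*Step 3: the Fourier transform.* Let $[s_-,s_+]$ be the range of $x\cdot\xi$ on $K$. By stationary phase, as $r\to\infty$,

$$\widehat{1_K}(r\xi)=e^{-irs_+}\Phi_+(r)+e^{-irs_-}\Phi_-(r),$$

where $\Phi_\pm$ are classical symbols of order $-(d+1)/2$. We claim that

$$|\Phi_+(r)|^2+|\Phi_-(r)|^2=\sum_{k\in\mathcal K}\hat H_k(\xi)\,r^{-d-k}+O(r^{-\infty}).\tag{14}$$

Let $\chi$ be an even cut-off function, supported in $|x|<\epsilon$ and equal to one near the origin. The right side of (14) is the expansion of $\widehat{\chi g}(r\xi)$.

The wave front set of $g=1_K*1_{-K}$ can contain the covectors $\pm\xi$ only over differences of the two support points (cf. Hörmander (1990), Section 8.2). Hence the integral of $(1-\chi)g$ over the hyperplane $x\cdot\xi=\sigma$ is smooth near $\sigma=0$. The oscillating cross terms of $\hat g=|\widehat{1_K}|^2$ also have inverse transforms in $r$ that are smooth near $\sigma=0$. So $|\Phi_+|^2+|\Phi_-|^2-\widehat{\chi g}(r\xi)$, extended evenly in $r$, is a classical symbol whose inverse transform is smooth near zero. Such a symbol decreases rapidly, which proves (14).

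*Step 4: a symmetric block is analytic.* Under central symmetry the expansions of $|\Phi_+|^2$ and $|\Phi_-|^2$ agree. By (14), each terminates at an order independent of $\xi$. Write the boundary locally as $x_d=\phi(y)$, and take $\xi=(-\nabla\phi(y_0),1)$. Up to rapidly decreasing terms,

$$e^{-irs_-}\Phi_-(r)=\frac1{ir}\int e^{-ir(\phi(y)-y\cdot\nabla\phi(y_0))}\chi_0(y)\,dy,$$

where the cut-off $\chi_0$ equals one near $y_0$. Theorem 7.7.5 of Hörmander (1990) gives

$$|\Phi_-(r)|^2\sim\frac{(2\pi)^{d-1}}{r^{d+1}\det\phi''(y_0)}\Big|\sum_{j\ge0}i^j\Lambda_jr^{-j}\Big|^2,\qquad\Lambda_0=1.$$

For $j\ge1$, $\Lambda_j$ is a universal real polynomial in the entries $\phi^{\mu\nu}$ of $\phi''(y_0)^{-1}$ and in the derivatives of $\phi$ of orders $3,\dots,2j+2$. Its only term of order $2j+2$ is a nonzero multiple of $(\sum\phi^{\mu\nu}\partial_\mu\partial_\nu)^{j+1}\phi$, with the coefficients frozen at $y_0$.

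For a large even $j$, termination says that $2\Lambda_j$ equals a polynomial in $\Lambda_1,\dots,\Lambda_{j-1}$ at every $y_0$. This is a quasilinear elliptic equation for $\phi$, analytic in all its arguments. Smooth solutions of such equations are analytic (Morrey (1958)).

*Step 5: parity and the number of sizes.* In both cases $K$ is now analytic. Since $L_u$ has no critical value in $(0,\rho(u))$, the function $A_u$ is analytic on that interval. By (13) it is a polynomial there. The maximum of $L_u$ is nondegenerate by Step 1, so

$$A_u(t)\sim C(\rho(u)-t)^{(d-1)/2}\quad\text{as }t\uparrow\rho(u),\qquad C>0.$$

Thus $d=2l+1$ is odd. A polynomial with a positive zero of multiplicity $l$ has at least $l+1$ monomials. Hence $n-1\ge\#\mathcal K\ge l+1$, that is, $n\ge(d+3)/2$.

*Step 6: if only $l+1$ of the $H_k$ are nonzero, then $K$ is an ellipsoid.* This covers the case $n=(d+3)/2$. Let the degrees be $1=k_0<\dots<k_l$, so that $k_j\ge2j+1$. The function

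$$\int_0^1\frac{A_u(\rho(u)t)}{A_u(0)}\,t^{z-1}dt$$

is rational in $z$, with simple poles at the points $1-k_j$ and residue one at zero. It is $O(z^{-l-1})$ as $z\to+\infty$, so it equals $z^{-1}\prod_{j\ge1}(k_j-1)/(z+k_j-1)$. Put $z=1$ and use $\int_0^{\rho(u)}A_u=|K|$. With $v_d$ the volume of the unit ball,

$$\frac{|K|}{\rho(u)A_u(0)}=\prod_{j=1}^l\frac{k_j-1}{k_j}\ge\prod_{j=1}^l\frac{2j}{2j+1}=\frac{v_d}{2v_{d-1}}.$$

Petty's projection inequality (cf. Schneider (2014)) states that

$$\frac1d\int A_u(0)^{-d}du\le(v_d/v_{d-1})^d|K|^{1-d},$$

with equality only for ellipsoids. Together these give $|K-K|=\frac1d\int\rho^d\,du\le2^d|K|$. The Brunn–Minkowski inequality gives the reverse bound. So equality holds in Petty's inequality. ∎

Theorem 4 requires a bound on the degree in (13). It will come from the growth of the section function $S(s)=\mathrm{vol}_{d-1}(K\cap\{x\cdot\xi=s\})$, $|\xi|=1$, in the complex domain. Suppose $K$ is analytic with positive curvature and $d$ is odd. By the analytic Morse lemma, the restriction of $S$ to $[s_-,s_+]$ extends holomorphically across both endpoints. Let $S_\pm(\sigma)$ be the resulting germs of $S(s_\pm+\sigma)$ at $\sigma=0$.

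**Proposition 3** *Let $d\ge3$ be odd, and let $K$ be analytic and algebraic with positive curvature. For a dense set of $\xi$, there is a real line through $0$ in $\mathbb C$ along which both $S_+$ and $S_-$ continue analytically and are $O(|\sigma|^{d-1})$ at infinity.*

PROOF OF PROPOSITION 3. Let $Y\subset\mathbb C^d$ be an algebraic hypersurface containing $\partial K$. Take an algebraic Whitney stratification of projective space that is compatible with the closure of $Y$ and with the hyperplane at infinity.

For a stratum $Z\subset Y$, the projectivized conormal bundle has complex dimension $d-1$. The part of its closure lying over infinity has dimension at most $d-2$. So the limits of conormal directions of $Z$ as $z\to\infty$ lie in a proper algebraic subset of $\mathbb P^{d-1}$. Choose a real $\xi$ outside these subsets, and such that the hyperplanes $\xi\cdot z=s$ are transversal to the strata at infinity. Such $\xi$ are dense. Rotate so that $\xi\cdot z=z_d$, and put $Y_s=Y\cap\{z_d=s\}$.

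For $s$ outside a finite set $B\subset\mathbb C$, the hyperplane is transversal to all strata. By Thom's first isotopy lemma, the $Y_s$ form a locally trivial family over $\mathbb C\setminus B$. For real $s\in(s_-,s_+)$, Stokes' formula gives

$$S(s)=\int_{\Gamma_s}z_1\,dz_2\wedge\dots\wedge dz_{d-1},\qquad\Gamma_s=\partial K\cap\{x_d=s\}.\tag{15}$$

The integral depends only on the class of $\Gamma_s$ in $H_{d-2}(Y_s)$. Transporting this class continues $S$ analytically along every path in $\mathbb C\setminus B$; this is the standard continuation of volume functions (cf. Vassiliev (2002), Chapter III). Choose the direction of the line so that its translates through $s_\pm$ meet $B$ at most in $s_\pm$. It remains to bound (15) on the four resulting half-lines.

We claim that, for some $C$ and all $s\notin B$, the function $|z|^2$ has no critical point with $|z|\ge C(1+|s|)$ on any stratum $Z\cap\{z_d=s\}$. Otherwise there are critical points $z^{(j)}\to\infty$ in one stratum $Z$, with

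$$z^{(j)}/|z^{(j)}|\to e,\qquad e_d=0,\qquad T_{z^{(j)}}Z\to T.$$

By the curve selection lemma, the same limits $e$ and $T$ are attained along a semialgebraic curve in $Z$ tending to infinity. Its unit tangent tends to $e$, so $e\in T$. By the choice of $\xi$, the space $T$ is not contained in $\{z_d=0\}$. Hence $T_{z^{(j)}}Z\cap\{z_d=0\}$ converges to $T\cap\{z_d=0\}$, which contains $e$. But $z^{(j)}$ is orthogonal to the former space, so $e\perp e$. This proves the claim.

By the isotopy lemma, applied to the proper function $|z|^2$, each $Y_s$ deformation retracts onto

$$Y_s'=Y_s\cap\{|z|\le2C(1+|s|)\}.$$

By Hardt's theorem (cf. Bochnak, Coste and Roy (1998), Section 9.3), the pairs $(Y_s,Y_s')$ are semialgebraically trivial over the part of each half-line beyond some point $s_0$. Represent the transported class at $s_0$ by a semialgebraic cycle in $Y_{s_0}'$, and move it by this trivialization. This gives a semialgebraic family of $(d-2)$-cycles with fixed multiplicities, which represent the transported classes and lie in balls of radius $O(|s|)$.

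In a semialgebraic family, the number of points in a finite intersection with an affine subspace is uniformly bounded. By the Cauchy–Crofton formula the cycles therefore have volume $O(|s|^{d-2})$. Hence (15) is $O(|s|^{d-1})$. ∎

PROOF OF THEOREM 4. Sufficiency is Theorem 1(b). Conversely, a smooth hypersurface contained in an algebraic hypersurface is analytic (Malgrange (1966), Chapter VI). So Theorem 3 and its proof apply: $d=2l+1$ is odd, the curvature is positive, and (13) and (14) hold.

Integration by parts in $\widehat{1_K}(r\xi)=\int_{s_-}^{s_+}S(s)e^{-irs}ds$ gives $\Phi_\pm(r)\sim\mp\sum_jS_\pm^{(j)}(0)(ir)^{-j-1}$. Therefore

$$|\Phi_+|^2+|\Phi_-|^2\sim-\sum_{p\ge0}b_p(ir)^{-p-2},\qquad b_p=\sum_\pm\sum_{j+j'=p}(-1)^{j'}S_\pm^{(j)}(0)S_\pm^{(j')}(0).$$

By the beta integral, the same numbers are the Taylor coefficients of

$$U(\sigma):=\sum_\pm\int_0^\sigma S_\pm(\tau)S_\pm(\tau-\sigma)\,d\tau=\sum_{p\ge0}b_p\frac{\sigma^{p+1}}{(p+1)!}.$$

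Comparison with (14) shows that $U$ is a polynomial, in which $\sigma^{d+k-1}$ has coefficient $\pm\hat H_k(\xi)/(d+k-1)!$.

For $\xi$ as in Proposition 3, the integral defining $U$ continues analytically along a whole line, where it is $O(|\sigma|^{2d-1})$. Thus $\hat H_k(\xi)=0$ for $k>d$, on a dense set of $\xi$ and hence for all $\xi\ne0$. For these $k$ the function $H_k$ is a polynomial. Being even and homogeneous of odd degree, it vanishes.

Only the $l+1$ degrees $1,3,\dots,d$ remain in (13). By Step 6 of the proof of Theorem 3, $K$ is an ellipsoid. ∎
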